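# A (5+ε)-approximation for the minimum-cost k-vertex connected subgraph in graphs of order at least linear in k

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that finds a $k$-vertex connected spanning subgraph of an undirected graph at cost at most $5+\varepsilon$ times the minimum, provided that the graph has at least $Ck/\varepsilon^2$ vertices. Here $C$ is an absolute (and very large) constant. A simpler algorithm achieves the guarantee 6 on graphs with at least $4k^2$ vertices. Both guarantees hold relative to the standard linear programming relaxation.

*Key words and phrases:* approximation algorithm, integrality ratio, iterative rounding, network design, vertex connectivity.

## 1. Introduction

The input to the *mincost $k$-VCSS* problem is a positive integer $k$ and a simple undirected graph $G=(V,E)$ with nonnegative edge costs $c_e$. The goal is a cheapest $k$-vertex connected spanning subgraph ($k$-VCSS). Write $n=|V|$. We prove the approximation guarantee $5+\varepsilon$ for $n\ge Ck/\varepsilon^2$, and the guarantee 6 for $n\ge4k^2$. In the same ranges, these numbers bound the integrality ratio of the standard relaxation.

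Cheriyan, Vempala and Vetta [5] obtained the guarantee $6(1+\frac12+\dots+\frac1k)$ for $n\ge6k^2$. Cheriyan and Végh [4] obtained 6 for $n\ge k^3(k-1)+k$, and Fukunaga, Nutov and Ravi [11] lowered this threshold to about $k^3$. Nutov [15] obtained $4+2/\ell$ for $n\ge2^{\ell-1}k^{2\ell+1}$. Recently, Belgi and Nutov [2] gave the guarantee 23 for all $n$ and $k$. To our knowledge, 23 is the best constant in the literature when $n$ is well below $k^3$. Our main theorem replaces it by $5+\varepsilon$ for all $k$ up to a constant fraction of $n$. (The fraction is tiny: the proof uses $C=200^{112}$, which we have not tried to optimize. We do not improve on [2] when $n<\min\{4k^2,Ck\}$, nor on [15] when $n\ge2k^5$. Better guarantees are also known for $k\le7$; see [14].)

We use three earlier results:

1. the integrality theorem for rooted connectivity of Frank and Tardos [10] and Frank [8], in the "area" form of Nutov [15];
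2. the extension of Jain's iterative rounding [13] to setpairs [6, 7];
3. the rounding at a tight setpair of Belgi and Nutov [2].

Iterative rounding alone fails for our problem [1]. The plan of buying some edges first, and restarting if the rounding gets stuck, is due to Cheriyan and Végh [4], who build on Jackson and Jordán [12]. Starting from a degree cover goes back to [3]. We take from [2] the observation that, after a degree cover is bought, the vertices of a small deficient set have similar neighbourhoods.

The new steps are as follows. We show that (2) and (3) together fail only on a pair of small deficient sets that we call a *conflict*. We then show that conflicts reveal groups of vertices with few neighbours, apart from vertices of high degree. Finally, we show that a root set drawn from these groups admits no conflict.

## 2. Notation and preliminary results

We assume that $G$ is $k$-vertex connected and that $n\ge2k$. Edge sets are identified with spanning subgraphs. For a graph $H$ and $Y\subseteq V$, let $N_H(Y)$ be the set of vertices outside $Y$ that have a neighbour in $Y$, and let $N_H[Y]=Y\cup N_H(Y)$. We omit the subscript when it is clear.

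### 2.1. Linear programming relaxations

A *setpair* $W=(A,B)$ consists of two disjoint nonempty vertex sets, called its *pieces*. Their order is immaterial. The *separator* of $W$ is $\partial W=V\setminus(A\cup B)$, and $\delta(W)$ is the set of edges between the pieces. These edges *cover* $W$. The standard relaxation [9] is

$$z=\min\Big\{\sum_{e\in E}c_ex_e\ :\ x(\delta(W))\ge k-|\partial W|\ \text{ for all setpairs }W,\quad 0\le x\le1\Big\}.$$

Every $k$-VCSS costs at least $z$. We fix an optimal solution $x$.

A setpair is *deficient* in $H$ if $|\partial W|<k$ and no edge of $H$ covers it. Its pieces are then *deficient sets*. A deficient set $Y$ has $|N(Y)|<k$, and $H$ is $k$-vertex connected exactly when it has no deficient setpair.

Let $\mathrm{LP}(H)$ be the relaxation with variables only for $E\setminus H$ and constraints only for the setpairs deficient in $H$. If $H\subseteq H'$, then a feasible solution of $\mathrm{LP}(H)$ restricts to one of $\mathrm{LP}(H')$. In particular, $\mathrm{LP}(H)$ has optimal value at most $z$. Its constraints can be separated by minimum cut computations. Given a feasible solution $y$, we call $W$ *tight* if it is deficient and $y(\delta(W))=k-|\partial W|$.

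For an edge vector $y$, put $\pi_y(v)=\sum_{e\ni v}c_ey_e$ and $\pi_y(U)=\sum_{v\in U}\pi_y(v)$. We abbreviate $\pi_x$ to $\pi$, so $\pi(V)=2z$.

### 2.2. Area covers and degree covers

**Theorem 2.1** (Frank [8]; Nutov [15, Lemma 3]). *Let $y$ be feasible for $\mathrm{LP}(H)$, and let $U\subseteq V$ have $|U|\le n-k$. In polynomial time one can find an edge set $F$ of cost at most $\pi_y(U)$ such that $|N_{H\cup F}(Y)|\ge k$ for every nonempty $Y\subseteq U$.*

*Proof.* Replace each edge $e$ of $E\setminus H$ by two opposite arcs of cost $c_e$ and value $y_e$, and keep only the arcs with head in $U$. For $\emptyset\ne Y\subseteq U$ and $Y\subseteq Y^+\subseteq V$, demand

$$k-|Y^+\setminus Y|-k\cdot(\text{number of edges of }H\text{ between }Y\text{ and }V\setminus Y^+)$$

arcs from $V\setminus Y^+$ to $Y$. This demand is supermodular on pairs whose sets $Y$ intersect. It is nonpositive when $Y^+=V$, because $|U|\le n-k$. Hence $y$ meets every demand.

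By Frank's theorem, the linear program for covering such a demand by arcs of capacity one has an integral optimum, which can be found in polynomial time. Let $F$ be its underlying edge set. Taking $Y^+=N_{H\cup F}[Y]$ gives the claim. □

We write $I(U)$ for the edge set obtained with $H=\emptyset$ and $y=x$. It costs at most $\pi(U)$.

**Lemma 2.2.** *In polynomial time one can find a spanning subgraph $J$ of minimum degree at least $k-1$ and cost at most $z$.*

*Proof.* We have $\sum_{e\ni v}x_e\ge k$ for every vertex $v$. By the integrality of bipartite degree constraints, the bidirected graph has an arc set of cost at most $2z$ with all indegrees and outdegrees at least $k$. Put in $J$ the edges that are used in both directions.

Colour the edges used in just one direction with two colours, so that the two colour degrees differ by at most two at each vertex. (Join an auxiliary vertex to the vertices of odd degree. Alternate colours along an Euler tour of each component, starting at the auxiliary vertex if it is present.) Add the cheaper colour class to $J$. □

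### 2.3. Rounding and conflicts

**Theorem 2.3** ([6, 7]; see also [11]). *Let $g$ be a nonnegative integer function on setpairs. Suppose that any two setpairs with positive values can be written as $(A,B)$ and $(A',B')$ so that $A\cap A'\neq\emptyset$, $B\cap B'\ne\emptyset$ and*

$$g(A,B)+g(A',B')\le g(A\cap A',B\cup B')+g(A\cup A',B\cap B').$$

*Then every nonzero extreme point of $\{y:\ y(\delta(W))\ge g(W)\text{ for all }W,\ 0\le y\le1\}$ has a coordinate of value at least $1/2$.*

**Theorem 2.4** (Belgi and Nutov [2, Lemma 7]). *Let $y$ be feasible for $\mathrm{LP}(H)$, and let $(A,B)$ be tight. In polynomial time one can find an edge set of cost at most $\pi_y(A\cup B)$ that covers every deficient setpair $(A',B')$ with $A\cap A'\ne\emptyset$ and $B\cap B'\ne\emptyset$.*

This is their lemma applied to the bidirected graph. It charges only arcs with tail in $A$ or head in $B$, which gives the stated cost.

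Call a vertex set *hidden* in $H$ if it is contained in the separator of a deficient setpair. A *conflict* of $H$ is a pair $(X,D)$ of deficient sets such that

- $D$ is a piece of a deficient setpair whose separator contains $X$, and
- $D$ is itself hidden.

Thus $X$ and $D$ are disjoint, and each has fewer than $k$ vertices. A conflict of a supergraph of $H$ is also a conflict of $H$.

**Lemma 2.5.** *Given $H\subseteq E$, one can find in polynomial time either a conflict of $H$, or an edge set $F$ of cost at most $2z$ such that $H\cup F$ is $k$-vertex connected.*

*Proof.* While $H$ is not $k$-vertex connected, compute an optimal extreme point $y$ of $\mathrm{LP}(H)$. If some $y_e\ge1/2$, add $e$ to $H$ and repeat. This costs at most twice the decrease in the optimal value. Suppose then that all coordinates are below $1/2$.

We use an elementary fact about two setpairs. If neither has a piece inside the separator of the other, then they can be written as $(A,B)$ and $(A',B')$ with $A\cap A'\neq\emptyset$ and $B\cap B'\ne\emptyset$.

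We claim that some piece $X$ of a tight setpair lies in the separator of a tight setpair $W$. Suppose not. Put $g(W)=k-|\partial W|$ on the tight setpairs and $g=0$ elsewhere. Write two tight setpairs as in the fact above. The setpairs $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ are not covered by $H$. Their total separator size equals that of the original two, and their total $y$-value is no larger. So each of them satisfies $y(\delta(\cdot))=k-|\partial(\cdot)|=g(\cdot)$. Hence $g$ satisfies the hypothesis of Theorem 2.3. All tight constraints were kept, so $y$ is a nonzero extreme point of the polytope of $g$. This contradiction proves the claim.

To find $X$ and $W$, note that every tight setpair is covered by an edge $st$ with $y_{st}>0$. The tight setpairs covered by $st$, if there are any, are the minimum $s$–$t$ cuts for the following capacities: 1 on vertices, $\infty$ on $H$, and $y$ on the other edges. It suffices to try as $X$ the smallest $s$-side, for each ordered pair $(s,t)$ of this kind. Minimum cut computations with $X$ deleted then find $W$. They also test whether a given set is hidden.

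If a piece $D$ of $W$ is hidden, return the conflict $(X,D)$. Otherwise, add the edges given by Theorem 2.4 for $W$ and by Theorem 2.1 for $U=\partial W$. Together they cost at most $\pi_y(V)=2\sum_e c_ey_e$.

Consider any deficient setpair $W'$. No piece of $W$ lies in $\partial W'$. If a piece of $W'$ lies in $\partial W$, then the second edge set covers $W'$. If not, the first edge set covers it, by the fact above. So the resulting graph is $k$-vertex connected, and the total cost added is at most $2z$. □

## 3. The algorithms and their analysis

Both algorithms buy a graph $H$ and apply Lemma 2.5. If a conflict is returned, they use it to choose another $H$. Only the last choice is paid for.

### 3.1. Graphs of order at least $4k^2$

This algorithm follows the scheme of [4]. The gain comes from the next lemma, which replaces the bound of order $k^3$ in [11, 15] by a quadratic one. Fix a set $Z_1$ of $k$ vertices, and let $H_1=I(Z_1)\cup I(V\setminus Z_1)$. This graph costs at most $2z$.

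**Lemma 3.1.** *Let $U^*$ be the union of the deficient sets of $H_1$ that have fewer than $k$ vertices. Then $|U^*|\le4k^2-k$.*

*Proof.* We may assume $k\ge2$. Every nonempty set $T$ satisfies $|N(T)|\ge k-|T\cap Z_1|$. This is immediate for $T\subseteq Z_1$. Otherwise it follows from $|N[T]|\ge|N[T\setminus Z_1]|\ge k+|T\setminus Z_1|$.

For each $u\in U^*$, choose a deficient set $Y_u\ni u$ with $|Y_u|<k$, and join $u$ to the other vertices of $U^*\cap N[Y_u]$. This auxiliary graph has average degree at most $4k-6$. By Turán's theorem it has an independent set $L$ with $|L|\ge|U^*|/(4k-5)$. For $u\in L$, put

$$T_u=Y_u\setminus\bigcup_{u'\in L\setminus\{u\}}N[Y_{u'}].$$

These sets are disjoint, and $u\in T_u$.

We claim that $\sum_{u\in L}|N(T_u)|\le\sum_{u\in L}|N(Y_u)|$. A vertex $v\in N(T_u)$ lies in no $Y_{u'}$ with $u'\in L\setminus\{u\}$. If $v\notin Y_u$, then $v\in N(Y_u)$. If $v\in Y_u$, then $v$ is counted only once on the left, and it lies in some $N(Y_{u'})$ because $v\notin T_u$. This proves the claim.

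It follows that $k|L|-k\le(k-1)|L|$. So $|L|\le k$ and $|U^*|\le k(4k-5)$. □

**Theorem 3.2.** *If $G$ is $k$-vertex connected and $n\ge4k^2$, then a $k$-VCSS of cost at most $6z$ can be found in polynomial time.*

*Proof.* Maintain a set $U\subseteq U^*$, initially empty. Choose a set $Z_2$ of $k$ vertices outside $U$, which is possible by Lemma 3.1. Apply Lemma 2.5 to $H_1\cup I(V\setminus Z_2)$. If it succeeds, the total cost is at most $6z$. If it returns a conflict $(X,D)$, then $X\subseteq U^*$ and $X$ meets $Z_2$. Add $X$ to $U$ and repeat. There are at most $n$ repetitions. □

### 3.2. Trials, hubs and bands

From now on,

$$\theta=1/200,\qquad 0<\varepsilon\le1,\qquad n\ge\theta^{-112}k/\varepsilon^2,$$

and $J$ is the graph of Lemma 2.2. Let $Z,M\subseteq V$ satisfy $|Z|\ge k$ and $|M|\le n-k$. The *trial* $(Z,M)$ applies Lemma 2.5 to

$$H=J\cup I(V\setminus Z)\cup I(M).$$

A successful trial gives a $k$-VCSS of cost at most

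$$5z+\pi(M\setminus Z).\tag{1}$$

Every deficient set of $H$ meets both $Z$ and $V\setminus M$. Moreover,

$$|N_H(Y)|\ge k-|Y\cap Z|\qquad\text{for every nonempty }Y\subseteq V.\tag{2}$$

Indeed, $|N_H[Y]|\ge k+|Y\setminus Z|$. This follows from the degrees in $J$ if $Y\subseteq Z$, and from $I(V\setminus Z)$ otherwise.

A *hub* is a vertex of degree at least $2k$ in $J$. Let $Q$ be the set of hubs. A deficient set with fewer than $k$ vertices contains no hub. In particular, *the two sets of a conflict contain no hub*. If $|Q|\ge k$, the trial $(Q,\emptyset)$ therefore succeeds, at cost at most $5z$. So we assume $|Q|<k$.

For each non-hub $v$, fix a set $\Gamma(v)\subseteq N_J[v]$ of exactly $k$ vertices that includes all hubs adjacent to $v$ in $J$. Put

$$\omega(v)=|\Gamma(v)\setminus Q|\ge1,\qquad\Gamma(Y)=\bigcup_{v\in Y}\Gamma(v).$$

**Lemma 3.3.** *The following hold in every supergraph of $J$.*

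1. *If $Y$ is a deficient set without hubs, then $|\Gamma(Y)|\le k+|Y|-1$. In particular, $|Y|\ge\omega(v)-\omega(u)+1$ for all $u,v\in Y$.*
2. *If a piece of a deficient setpair $W$ contains $u$ and no hub, then $|\partial W\setminus Q|<\omega(u)$.*
3. *If non-hubs $u$ and $v$ lie in different pieces of a deficient setpair $W$, then $|\partial W\setminus Q|<\omega(u)+\omega(v)$.*

*Proof.* For part 1, use $\Gamma(Y)\subseteq N[Y]$ and $|\Gamma(u)\cup\Gamma(v)|\ge k-\omega(u)+\omega(v)$. For part 2, the separator contains the $k-\omega(u)$ hubs of $\Gamma(u)$. For part 3, it contains all hubs of $\Gamma(u)\cap\Gamma(v)$. There are more than $k-\omega(u)-\omega(v)$ of these, since $|Q|<k$. □

Partition the non-hubs into *bands* $B_j=\{v:\ 2^{j-1}<\omega(v)\le2^j\}$, for $j=0,1,2,\dots$.

**Lemma 3.4.** *In polynomial time one can find either a $k$-VCSS of cost at most $(5+\varepsilon)z$, or a band with at least $\theta^{-111}k/\varepsilon$ vertices.*

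*Proof.* Let $a$ be the least index with $|\bigcup_{j\le a}B_j|\ge k$, and let $b$ be the greatest index with $|\bigcup_{j\ge b}B_j|\ge k$.

Suppose that $\pi(B_j)\le\varepsilon z$ for some $j$ with $a<j<b$. Run the trial with $Z=\bigcup_{i<j}B_i$ and $M=Z\cup B_j$, and suppose it returns a conflict $(X,D)$. Since $X$ meets $Z$ and $V\setminus M$, Lemma 3.3(1) gives $|X|>2^{j-1}$. Since $D$ meets $Z$, Lemma 3.3(2) gives $|X|<2^{j-1}$. So the trial must succeed, and (1) bounds its cost.

Otherwise, the bands $B_a,\dots,B_b$ number at most $2/\varepsilon+2\le4/\varepsilon$. Together they have more than $n-3k\ge n/2$ vertices, so one of them has at least $\varepsilon n/8$. □

Fix such a large band, and write it as $B=\{v:\ w/2<\omega(v)\le w\}$. Define

$$V_1=\{v\notin Q:\ \omega(v)\le10w\},\qquad Q^*=\{q\in Q:\ |N_J(q)\cap V_1|\ge k\},$$

$$\kappa=k-|Q^*|,\qquad\lambda(v)=|\Gamma(v)\setminus Q^*|.$$

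In $J$, each hub outside $Q^*$ is nonadjacent to at least half of $B$. Each vertex of $B$ is nonadjacent to at most $w-(k-|Q|)$ hubs. Hence $|Q\setminus Q^*|\le2(w-k+|Q|)$, and so

$$|Q\setminus Q^*|\le2w,\qquad1\le\kappa\le2w,\qquad\kappa\le\lambda(v)\le\omega(v)+2w.\tag{3}$$

A vertex outside $Q^*$ belongs to $\Gamma(v)$ for at most $2k$ vertices $v\in V_1$. Therefore, for $R\subseteq V\setminus Q^*$ and $t>0$,

$$\big|\{v\in V_1:\ |\Gamma(v)\cap R|>t\}\big|\le2k|R|/t.\tag{4}$$

The *load* of a vertex $s\notin Q^*$ is $\pi(\{v\in V_1:\ s\in\Gamma(v)\})$. By (3), the loads sum to at most $12w\cdot2z$. Let $R_0$ be the set of vertices whose load exceeds $\theta^{54}\varepsilon z$. Then

$$|R_0|\le24\,\theta^{-54}w/\varepsilon.\tag{5}$$

### 3.3. Finding a group with few neighbours

The next lemma either solves the problem or finds a group $K$ such that $\Gamma(K)$ has few non-hubs. In addition, each $\Gamma(v)$ with $v\in K$ nearly avoids a prescribed set $R$.

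**Lemma 3.5.** *Let $\theta^{18}w\le r\le\theta^2w$, and let $R\subseteq V\setminus Q^*$ have $|R|\le\theta^{-55}w/\varepsilon$. In polynomial time one can find either a $k$-VCSS of cost at most $5z$, or a set $K$ of non-hubs and a number $\sigma\in[r,w]$ such that*

$$|K|>r/2,\qquad|\Gamma(K)\setminus Q|\le4w,\qquad|\Gamma(K)\cap Q|\le k-\sigma,$$

$$|\Gamma(v)\cap R|\le\min\{5r,\ \theta\sigma^2/w\}\quad\text{for all }v\in K.$$

*Proof.* We use three terms.

- A vertex $v\in V_1$ is *bad* if $|\Gamma(v)\cap R|>\theta r^2/w$.
- A non-hub $v$ is *thin* if $|N_J[v]\setminus Q|\le4w$.
- A vertex $s\in B$ is a *centre* if it is not bad and $\Gamma(s)$ has at most $r$ vertices that are both thin and bad.

By (4), there are at most $2\theta^{-92}k/\varepsilon$ bad vertices. A thin vertex lies in $\Gamma(s)$ for at most $4w$ non-hubs $s$. So the number of vertices of $B$ that are not centres is at most

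$$(1+4w/r)\cdot2\theta^{-92}k/\varepsilon\le10\,\theta^{-110}k/\varepsilon.$$

Hence there are at least $k$ centres.

We maintain a family $\mathcal Y$, initially empty, of deficient sets of $J$. Each has at most $3r$ vertices and contains no hub. We view $\mathcal Y$ as a hypergraph on $V\setminus Q$.

A *chain* from $s$ to $v$ is a sequence $Y_1,\dots,Y_m$ in $\mathcal Y$ such that $s\in Y_1$, $v\in Y_m$, and consecutive sets intersect. Its *length* is $\sum_i|Y_i|$. Let $d(s,v)$ be the least length of such a chain, with $d(s,s)=0$. By Lemma 3.3(1), $|\Gamma(Y_i)\setminus\Gamma(u)|<|Y_i|$ for every $u\in Y_i$. Adding the sets one at a time gives

$$|\Gamma(Y_1\cup\dots\cup Y_m)\setminus\Gamma(s)|\le\sum_i|Y_i|.\tag{6}$$

We repeat the following steps.

*Step 1: a long chain.* Suppose that $r<d(s,v)<\infty$ for some centre $s$ and vertex $v$. Choose $v$ with $d(s,v)$ least subject to this. The last set of a shortest chain has at most $3r$ vertices, so $d(s,v)\le4r$. Let $K$ be the union of that chain. Its nonconsecutive sets are disjoint, so $|K|>r/2$. By (6),

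$$|\Gamma(K)\setminus Q|\le w+4r,\qquad|\Gamma(K)\cap Q|\le k-w/2+4r\le k-w/4,$$

$$|\Gamma(K)\cap R|\le\theta r^2/w+4r\le5r\le\theta w/16.$$

Return $K$ and $\sigma=w/4$.

*Step 2: a trial.* Otherwise, every vertex $u$ in the component of a centre $s$ has

$$|\Gamma(u)\setminus\Gamma(s)|=|\Gamma(s)\setminus\Gamma(u)|\le r.$$

Thus $\omega(u)\le w+r$, and $\Gamma(u)$ has at most $2r$ thin bad vertices. Also, $\Gamma(u)$ contains more than half of $\Gamma(s)\setminus Q$. By (4), the component has at most $4k$ vertices.

Choose a union $P$ of such components with $k\le|P|\le5k$, and run the trial $(P,P)$. If it succeeds, return its solution, which costs at most $5z$ by (1).

Otherwise we get a conflict $(X,D)$. Both sets meet $P$ and $V\setminus P$. If one of them has at most $3r$ vertices, add it to $\mathcal Y$ and go back to Step 1. This merges components of the hypergraph, so it happens fewer than $n$ times.

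*Step 3: a conflict with $|X|,|D|>3r$.* Neighbourhoods below are taken in the graph of the trial.

Both pieces of every deficient setpair meet $P$. Since $X$ and $D$ are hidden, Lemma 3.3(3) gives $|X|,|D|<2(w+r)$. Together with Lemma 3.3(2), this gives

$$|N[X]\setminus Q|,\ |N[D]\setminus Q|<3(w+r)\le4w.$$

So all vertices of $X\cup D$ are thin and belong to $V_1$.

Let $W$ be a deficient setpair with piece $D$ and $X\subseteq\partial W$. Then

$$|\Gamma(D)\cap Q|\le|\partial W\setminus X|<k-3r.$$

For $u\in D\cap P$ we have $\Gamma(u)\subseteq D\cup\partial W$, and therefore

$$|\Gamma(u)\cap(X\cup D)|\ge k-|\partial W\setminus X|>3r.$$

More than $r$ of these vertices are not bad.

Suppose that some $u\in D\cap P$ has no neighbour in $X$. Then $D$ has more than $r$ vertices that are not bad. Return these vertices as $K$, with $\sigma=r$.

Otherwise, the set $D'=D\setminus N(X)$ avoids $P$. If $D'$ is empty, then $|D\cap N(X)|=|D|>3r$. If it is not, then (2) gives

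$$k\le|N(D')|\le|\partial W\setminus X|+|D\cap N(X)|,$$

and again $|D\cap N(X)|>3r$. Hence $|\Gamma(X)\cap Q|\le|N(X)\setminus D|<k-3r$ as well. One of $X$ and $D$ has more than $r/2$ vertices that are not bad. Return these vertices as $K$, with $\sigma=r$. □

### 3.4. A trial without conflicts

We now complete $Q^*$ to a root set of $k$ vertices. The conditions below force the two sets of a conflict to fill almost all of each other's neighbourhood outside $Q^*$. Their union then has too few neighbours to satisfy (2).

**Lemma 3.6.** *Let $\theta^8w\le\sigma\le w$ and $\eta=\theta\sigma^2/w$. Suppose we are given a set $P$ of $\kappa$ non-hubs, partitioned into groups $P_1,\dots,P_m$ of at most $\lceil\eta\rceil$ vertices each, such that:*

*(a) $\omega(u)\le4w$ and $|\lambda(u)-\lambda(u')|\le\eta$ for all $u,u'\in P$;*

*(b) $|\Gamma(P)\cap Q^*|\le k-\sigma$ and $|\Gamma(P)\setminus Q^*|\le6\theta^{-36}w$;*

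*(c) for each $u\in P_i$, the set $\Gamma(u)$ has at most $\eta$ vertices in $R_0\cup\big(\Gamma(P_1\cup\dots\cup P_{i-1})\setminus Q^*\big)$.*

*Then a $k$-VCSS of cost at most $(5+\varepsilon)z$ can be found in polynomial time.*

*Proof.* Put

$$Z=Q^*\cup P,\qquad S=\Gamma(P)\setminus(Q^*\cup R_0),\qquad M=P\cup\{v\in V_1:\ |\Gamma(v)\cap S|>\eta\}.$$

Then $|Z|=k$. Since $\eta\ge\theta^{17}w$, we have $|S|/\eta\le6\theta^{-53}$. By (4), $|M|\le k+12\theta^{-53}k\le n-k$. Summing the loads of the vertices of $S$ gives

$$\pi(M\setminus Z)\le\frac{|S|}{\eta}\,\theta^{54}\varepsilon z\le\varepsilon z.$$

By (1), it suffices to show that the trial $(Z,M)$ succeeds.

Suppose it returns a conflict $(X,D)$. Let $W$ be a deficient setpair with piece $D$ and $X\subseteq\partial W$. Both $X$ and $D$ meet $Z$ and contain no hub, so we may choose $u\in X\cap P$ and $u'\in D\cap P$. Let $\ell$ be the maximum of $\lambda$ on $P$. By (a) and (3), $\ell\le6w$. Note that

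$$\Gamma(u)\cap Q^*\subseteq N(X)\setminus D,\qquad\Gamma(u')\cap Q^*\subseteq\partial W\setminus X,\tag{7}$$

and that both left-hand sides have at least $k-\ell$ vertices.

*The sizes of $X$ and $D$.* By (7), $|X|\le\ell-1$. For a lower bound, take $v\in X\setminus M$. If $v\notin V_1$, Lemma 3.3(1) gives $|X|>6w+1\ge\ell+1$. If $v\in V_1$, then

$$|\Gamma(u)\cap\Gamma(v)|\le|\Gamma(u)\cap Q^*|+|\Gamma(u)\cap R_0|+|\Gamma(v)\cap S|\le k-\ell+3\eta,$$

and Lemma 3.3(1) gives $|X|\ge\ell-3\eta+1$. The same argument applies to $D$. Thus

$$|X|,\ |D|\ge\ell-3\eta+1.\tag{8}$$

Comparing the two bounds on $|X|$ shows that $\eta\ge2/3$. So each group has at most $2\eta$ vertices.

Each piece of any deficient setpair contains a vertex of $V_1$. Indeed, the piece meets $P\subseteq V_1$ or $Q^*$. A vertex of $Q^*$ has at least $k$ neighbours in $V_1$, and they cannot all lie in the separator. Since $D$ is hidden, Lemma 3.3(3) now gives $|D|<20w$.

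*The set $X\cup D$ has few vertices of $Z$.* By (7),

$$|N[X\cup D]\setminus Q^*|\le|X|+|D|+2\ell\le38w.$$

From each group $P_i$ that meets $X\cup D$, pick one vertex $u_i\in X\cup D$. The sets

$$\Gamma(u_i)\setminus\big(Q^*\cup\Gamma(P_1\cup\dots\cup P_{i-1})\big)$$

are disjoint subsets of $N[X\cup D]\setminus Q^*$. By (b) and (c), each has at least $\sigma-\eta\ge0.95\sigma$ vertices. So at most $40w/\sigma$ groups meet $X\cup D$, and

$$t:=|(X\cup D)\cap Z|\le80\eta w/\sigma=80\theta\sigma.$$

*The set $X\cup D$ has too few neighbours.* Let $D'=D\setminus N(X)$. If $D'\ne\emptyset$, then (2) gives

$$k-t\le|N(D')|<k-|X|+|D\cap N(X)|.$$

Whether or not $D'$ is empty, (8) therefore gives $|D\cap N(X)|\ge\ell-3\eta-t$. Consequently,

$$|N(X)\setminus D|<k-\ell+3\eta+t,\qquad|\partial W\setminus X|<k-\ell+3\eta.$$

The union of these two sets contains $N(X\cup D)$. By (7), each of them has at least $k-\ell$ vertices in $\Gamma(P)\cap Q^*$. Using (2) and (b), we obtain

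$$k-t\le|N(X\cup D)|<|\Gamma(P)\cap Q^*|+6\eta+t\le k-\sigma+6\eta+t.$$

Thus $\sigma<6\eta+2t\le166\,\theta\sigma<\sigma$, a contradiction. □

**Theorem 3.7.** *Let $0<\varepsilon\le1$ and $C=200^{112}$. If the undirected graph $G$ is $k$-vertex connected and $n\ge Ck/\varepsilon^2$, then a deterministic polynomial-time algorithm finds a $k$-VCSS of cost at most $(5+\varepsilon)z$, where $z$ is the optimal value of the standard relaxation.*

*Proof.* By Section 3.2, we may assume that $|Q|<k$ and that the large band $B$ has been found. If any call to Lemma 3.5 below returns a $k$-VCSS, we stop. Otherwise we construct the set $P$ required by Lemma 3.6.

By (3), every set $K$ returned by Lemma 3.5 has $|\Gamma(K)\setminus Q^*|\le6w$. Its vertices have $\omega\le4w$ and $\lambda\le6w$. For $\eta\le w$, the range $[0,6w]$ is covered by at most $7w/\eta$ intervals of length $\eta$. So, among any $7\kappa w/\eta$ or more such vertices, we can find $\kappa$ that satisfy (a).

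*Case 1: $\kappa\le\theta^8w$.* Apply Lemma 3.5 once, with $r=\theta^2w$ and $R=R_0$. This is allowed by (5). Use the number $\sigma$ that it returns, so that $\eta=\theta\sigma^2/w\ge\theta^5w$. We have

$$|K|>\theta^2w/2\ge7\theta^3w\ge7\kappa w/\eta.$$

Choose $P\subseteq K$ of size $\kappa$ satisfying (a). It forms a single group, since $\kappa\le\eta$. Conditions (b) and (c) follow from Lemma 3.5.

*Case 2: $\kappa>\theta^8w$.* Put

$$\sigma=\theta^8w,\qquad\eta=\theta^{17}w,\qquad r=\theta^{18}w.$$

For $i=1,\dots,\theta^{-36}$, apply Lemma 3.5 with this $r$ and with

$$R=R_0\cup\big(\Gamma(K_1\cup\dots\cup K_{i-1})\setminus Q^*\big).$$

Let $K_i$ consist of $\lceil r/2\rceil\le\lceil\eta\rceil$ vertices of the set returned. Each call is allowed, since

$$|R|\le24\theta^{-54}w/\varepsilon+6\theta^{-36}w\le\theta^{-55}w/\varepsilon.$$

A vertex $v\in K_i$ has $|\Gamma(v)\cap R|\le5r\le\eta$. A vertex $v$ of an earlier set has $|\Gamma(v)\cap R|=\lambda(v)\ge\kappa>\eta$. So the sets $K_i$ are disjoint. Their total size is at least

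$$\theta^{-18}w/2\ge14\,\theta^{-17}w\ge7\kappa w/\eta.$$

Choose $P$ of size $\kappa$ in their union, satisfying (a), and put $P_i=P\cap K_i$. Condition (c) holds by construction. Condition (b) holds because $|Q^*|=k-\kappa\le k-\sigma$, and each $K_i$ contributes at most $6w$ vertices to $\Gamma(P)\setminus Q^*$.

In both cases, Lemma 3.6 gives the required subgraph. The algorithm makes a bounded number of calls to Lemma 3.5, so it runs $O(n)$ trials, each in polynomial time. □
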